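\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\bv}{\boldsymbol{\beta}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\fv}{\boldsymbol{\varphi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Dm}{\boldsymbol{\Delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of the phase-type characterization theorem\\ by a change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
O'Cinneide's theorem says that a matrix-exponential distribution is of phase type exactly when its density is positive on $(0,\infty)$ and its minimal representations have a unique dominant eigenvalue, of any multiplicity. We give a short constructive proof. We choose a basis of positive functions whose coordinates are nonnegative after one long time shift. The Euler steps that approximate this shift, once normalized, are the phases of a Markovian representation. The non-dominant eigenvalues, real or complex, simple or repeated, need no construction of their own.
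\end{abstract}

\section{Introduction}

O'Cinneide \cite{OC} showed that two conditions single out the phase-type (PH) distributions among the matrix-exponential (ME) ones: the density is positive on $(0,\infty)$, and one eigenvalue dominates all others. His proof is geometric and uses invariant polytopes. Maier \cite{Maier} derived the theorem from its discrete counterpart, which rests on Soittola's work on rational sequences \cite{Soittola}.

Three elementary proofs followed, and each contains a construction devoted to the complex eigenvalues. Horv\'ath and Telek \cite{HT} realize them in the Feedback-Erlang blocks of Mocanu and Commault \cite{MC}, and then repair the signs of the initial vector with an Erlang tail. Peralta \cite{PCox} cancels them with feedback probabilities obtained from P\'olya's theorem on positive polynomials. In a second paper \cite{PReward}, the simplest earlier proof known to us, he builds a cyclic counter and a Poisson counter for each damped oscillation in the density. He assembles these into a Markov chain with signed rewards, and makes the rewards nonnegative by a delay, using two probabilistic estimates.

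This paper shows that no such construction is needed. We apply the delay to the density and, simultaneously, to a basis of positive functions. Every delayed function turns out to be a nonnegative combination of that same basis. The delay lines therefore feed one another and form the whole Markov chain. All we use about the non-dominant terms is that they decay faster than the dominant exponential. The only estimate is the convergence of Euler's method, and it also covers a density that vanishes at $0$.

Most of the ingredients are known. Choosing a time $\tau$ first and a rate $n/\tau$ afterwards is taken from \cite{HT}. Following an orbit until it enters a polytope or cone around the dominant eigenvector goes back to \cite{OC} and to Anderson et al.\ \cite{ADFB}. Altafini \cite{Altafini} studies minimal realizations that become positive when sampled with a long period. Passing from an $n$th power to single steps by means of $n$ copies of the states parallels the merging of subsequences in \cite{Soittola}. The final normalization is the usual passage from positive systems to PH representations \cite{CM}, and is a form of O'Cinneide's invariant polytope criterion. Our contribution is to delay a whole basis, chosen so that a dominant eigenvalue of any multiplicity is treated at once.

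\section{Preliminaries}

Inequalities between vectors or matrices are meant entrywise, and $\1$ is a column of ones.

\begin{definition}
A probability distribution on $(0,\infty)$ is \emph{matrix-exponential} if it has a density
\[
f(x)=-\av\A e^{\A x}\1,\qquad x\ge 0,
\]
with a real row vector $\av$ and a real square matrix $\A$. The pair $(\av,\A)$ is a \emph{representation}, and the size of $\A$ is its \emph{order}. A representation of the least possible order is \emph{minimal}.
\end{definition}

\begin{definition}
A representation is \emph{Markovian} if $\av\ge0$, $\av\1=1$, and $\A$ is nonsingular with $A_{ii}<0$, $A_{ij}\ge0$ for $i\ne j$, and $\A\1\le0$. A distribution with a Markovian representation is of \emph{phase type}.
\end{definition}

By the Jordan form of $\A$, an ME density has a unique expansion
\begin{equation}\label{eq:f}
f(x)=\sum_{z\in Z}p_z(x)e^{zx},
\end{equation}
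where $Z\subset\mathbb{C}$ is finite and the $p_z$ are nonzero polynomials. We call the elements of $Z$ the \emph{exponents} of $f$. They are the poles of its Laplace transform. The transform is bounded on the right half-plane, so all exponents have negative real part. Since $f$ is real, the terms with nonreal $z$ come in conjugate pairs.

Let $D$ denote differentiation and put
\[
q(s)=\prod_{z\in Z}(s-z)^{1+\deg p_z},\qquad d=\deg q,\qquad
V=\{g:\mathbb{R}\to\mathbb{R}\mid q(D)g=0\}.
\]
The space $V$ has dimension $d$ and is spanned by the real and imaginary parts of the functions $x^je^{zx}$ with $z\in Z$ and $j\le\deg p_z$. It contains $f$ and is invariant under $D$. Its elements are analytic and decay exponentially as $x\to\infty$. By Taylor's formula, $e^{tD}$ acts on $V$ as the shift:
\[
e^{tD}g=g(\cdot+t).
\]

The following standard fact only serves to translate between matrices and exponents. It is proved in Appendix~\ref{app:aux}.

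\begin{lemma}\label{lem:min}
The eigenvalues of the matrix of any minimal representation are exactly the exponents of $f$.
\end{lemma}

\begin{definition}
An ME distribution satisfies the \emph{dominant eigenvalue condition} if the matrix of a minimal representation has only one eigenvalue of maximal real part, its multiplicity being arbitrary. It satisfies the \emph{positive density condition} if $f(x)>0$ for every $x>0$.
\end{definition}

\begin{theorem}[O'Cinneide \cite{OC}]\label{thm:main}
An ME distribution is of phase type if and only if it satisfies both the dominant eigenvalue condition and the positive density condition.
\end{theorem}

\section{Procedure and proof}

In this section we assume the two conditions and construct a Markovian representation $(\bv,\B)$ of $f$. The necessary direction is proved in Appendix~\ref{app:nec}.

\subsection{Sketch of the algorithm}

\begin{itemize}
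\item Step 1. Put $g_0=f$, and choose a basis $g_1,\dots,g_d$ of $V$ that consists of positive functions and surrounds the dominant exponential.
\item Step 2. Find a time $\tau$ such that the shifted functions $g_i(\cdot+\tau)$ have positive coordinates in this basis, apart from those that vanish for reasons of degree.
\item Step 3. Replace the shift by $n$ Euler steps $E=I+\tau D/n$. For large $n$ the coordinates of $E^ng_i$ are nonnegative, and so are the values $(E^kg_i)(0)$ for $k<n$.
\item Step 4. Take one phase for each function $E^kg_i$ with $0\le i\le d$ and $0\le k<n$. Divided by its integral, that function is the density of the time to absorption from that phase.
\end{itemize}

\subsection{Step 1: Positive basis}

By Lemma~\ref{lem:min}, only one exponent has maximal real part. It equals its conjugate, so it is a real number $-a<0$. Let $m=\deg p_{-a}$. Let $W\subset V$ be the $D$-invariant subspace that belongs to the other exponents, and let $r=\dim W$. Then $d=r+1+m$. The eigenvalues of $D+aI$ on $W$ have negative real part, so
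\begin{equation}\label{eq:decay}
e^{at}w(\cdot+t)=e^{t(D+aI)}w\longrightarrow0\qquad(t\to\infty,\ w\in W).
\end{equation}
In particular $e^{at}w(t)\to0$. As $f$ is positive, it follows that $p_{-a}$ has a positive leading coefficient.

Take a basis $w_1,\dots,w_r$ of $W$ and set $w_{r+1}=-(w_1+\dots+w_r)$, which is $0$ if $r=0$. The functions $e^{ax}w_i(x)$ are bounded on $[0,\infty)$. After multiplying all the $w_i$ by one small positive constant, the functions
\[
\begin{aligned}
g_0(x)&=f(x),\\
g_i(x)&=e^{-ax}+w_i(x)&&(1\le i\le r+1),\\
g_{r+1+j}(x)&=x^je^{-ax}&&(1\le j\le m)
\end{aligned}
\]
are therefore all positive on $(0,\infty)$.

The average of $g_1,\dots,g_{r+1}$ is $e^{-ax}$. Hence, for $0\le j\le m$, the functions $g_1,\dots,g_{r+1+j}$ span the $D$-invariant space
\[
V_j=\{p(x)e^{-ax}+w(x):\ \deg p\le j,\ w\in W\},
\]
and by a dimension count they are a basis of it. Note that $V_m=V$. Let $K_j$ be the set of elements of $V_j$ whose $r+1+j$ coordinates in this basis are all strictly positive. It is an open subset of $V_j$.

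\subsection{Step 2: Long shift}

Each of $g_0,\dots,g_d$ has the form $p(x)e^{-ax}+w(x)$, where $w\in W$ and $p$ has a positive leading coefficient. Write $m_i$ for the degree of the polynomial $p$ that belongs to $g_i$.

\begin{lemma}\label{lem:shift}
For all sufficiently large $\tau$ we have $g_i(\cdot+\tau)\in K_{m_i}$ for $i=0,\dots,d$.
\end{lemma}

\begin{proof}
Write $g_i(x)=p(x)e^{-ax}+w(x)$ and expand $p(x+\tau)$ in powers of $x$:
\[
e^{a\tau}g_i(\cdot+\tau)=\frac{p(\tau)}{r+1}\,(g_1+\dots+g_{r+1})
+\sum_{j=1}^{m_i}\frac{p^{(j)}(\tau)}{j!}\,g_{r+1+j}
+e^{a\tau}w(\cdot+\tau).
\]
As $\tau\to\infty$, each of $p(\tau),p'(\tau),\dots,p^{(m_i)}(\tau)$ tends to $+\infty$ or is a positive constant. The coordinates of the last term tend to $0$ by \eqref{eq:decay}.
\end{proof}

From now on, fix any $\tau>0$ for which the conclusion of Lemma~\ref{lem:shift} holds.

\subsection{Step 3: Euler steps}

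For a positive integer $n$ put
\[
\lambda=n/\tau,\qquad E=I+D/\lambda .
\]
Fix a norm on $V$. We use the convergence of Euler's method in the following form, whose proof is recalled in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:euler}
For every $g\in V$ we have $\max_{0\le k\le n}\|E^kg-g(\cdot+k/\lambda)\|\to0$ as $n\to\infty$.
\end{lemma}

It gives all the signs that we need.

\begin{lemma}\label{lem:signs}
For all sufficiently large $n$, the following hold for $i=0,\dots,d$:
\begin{enumerate}
\item[(a)] $E^ng_i=\sum_{j=1}^dc_{ij}g_j$ with all $c_{ij}\ge0$;
\item[(b)] $(E^kg_i)(0)\ge0$ for $0\le k<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $E^ng_i$ lies in $V_{m_i}$ and converges to $g_i(\cdot+\tau)\in K_{m_i}$. Since $K_{m_i}$ is open in $V_{m_i}$, it contains $E^ng_i$ for large $n$.

(b) Write $g=g_i$, and let $l\ge0$ be the least integer with $g^{(l)}(0)\ne0$. Since $g$ is positive on $(0,\infty)$, we have $g^{(l)}(0)>0$. Choose $\delta\in(0,\tau)$ such that $g^{(l)}>0$ on $[0,\delta]$.

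Put $b_{k,j}=(D^jE^kg)(0)$. Linear functionals on $V$ are continuous, so for each $j$ Lemma~\ref{lem:euler} gives $b_{k,j}-g^{(j)}(k/\lambda)\to0$, uniformly in $k\le n$. Now $g$ has a positive minimum on $[\delta,\tau]$, and $g^{(l)}$ has one on $[0,\delta]$. Thus, for large $n$,
\[
b_{k,0}>0\quad\text{if }\delta\le k/\lambda\le\tau,
\qquad\qquad
b_{k,l}>0\quad\text{if }0\le k/\lambda\le\delta .
\]
This settles the first range of $k$. For the second, note that
\[
b_{0,j}=0,\qquad b_{k+1,j}=b_{k,j}+b_{k,j+1}/\lambda\qquad(0\le j<l).
\]
By induction on $k$, all of $b_{k,0},\dots,b_{k,l}$ are nonnegative as long as $k/\lambda\le\delta$.
\end{proof}

The sign property in (b) is not new. It is due to Maier \cite{Maier}; see also \cite[Lemma 3.3]{PCox} and \cite{PReward}.

\subsection{Step 4: Markovian representation}

\begin{proof}[Proof of the sufficient direction of Theorem~\ref{thm:main}]
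Fix $n>a\tau$ for which (a) and (b) hold. List the $n(d+1)$ functions
\[
E^kg_i\qquad(0\le i\le d,\ 0\le k<n)
\]
in a column vector $\yv(x)$ whose first entry is $g_0=f$. No entry is the zero function, because $E$ multiplies the leading coefficient of the polynomial in front of $e^{-ax}$ by $1-a/\lambda>0$.

If $k<n-1$, then $E$ maps the entry $E^kg_i$ to another entry. If $k=n-1$, it maps it to a nonnegative combination of entries, by (a). So $\yv+\yv'/\lambda=\N\yv$ for a matrix $\N\ge0$. Since $\yv(0)\ge0$ by (b),
\[
\yv(x)=e^{-\lambda x}e^{\lambda\N x}\yv(0)\ge0\qquad(x\ge0).
\]
Every entry of $\yv$ therefore has a finite, strictly positive integral over $[0,\infty)$. Let $\Dm$ be the diagonal matrix of these integrals, and put
\[
\fv=\Dm^{-1}\yv,\qquad \B=\lambda(\Dm^{-1}\N\Dm-\I),\qquad \bv=(1,0,\dots,0).
\]
The entries of $\fv$ are probability densities, the first of them is $f$, and $\fv'=\B\fv$. Integrating this equation over $[0,\infty)$ gives $\B\1=-\fv(0)\le0$. Consequently
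\[
\fv(x)=e^{\B x}\fv(0)=-\B e^{\B x}\1,\qquad\text{and so}\qquad f(x)=-\bv\B e^{\B x}\1 .
\]

The off-diagonal entries of $\B$ are nonnegative, so $e^{\B x}\ge0$. Moreover $e^{\B x}\1=\1-\int_0^x\fv(t)\,dt\to0$. Hence $e^{\B x}\to0$, and $\B$ is nonsingular. In particular no row of $\B$ is zero, and then $\B\1\le0$ forces every diagonal entry to be negative. Thus $(\bv,\B)$ is Markovian.
\end{proof}

To carry out the procedure, double $\tau$ from any positive value until the conclusion of Lemma~\ref{lem:shift} holds. Then double $n$, starting above $a\tau$, until (a) and (b) hold. Each test checks finitely many signs, and Lemmas~\ref{lem:shift} and~\ref{lem:signs} show that both loops stop.

The resulting chain consists of $d+1$ lines of $n$ phases of rate $\lambda$, and it starts at the head of line $0$. Write $\mu_i=\int_0^\infty g_i(x)\,dx$. Having entered line $i$, the chain is absorbed after $k+1$ phases with probability $(E^kg_i)(0)/(\lambda\mu_i)$. With probability $c_{ij}\mu_j/\mu_i$ it completes the line and moves to the head of line $j$.

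\section{Worked example}

Let
\[
f=\frac{13}{23}\,h,\qquad h(x)=(1+x)e^{-x}-e^{-3x}\cos2x .
\]
This density vanishes at $0$ and is positive on $(0,\infty)$. It has the double dominant eigenvalue $-1$ and the complex pair $-3\pm2\mathrm{i}$. Thus $a=1$, $m=1$, $r=2$ and $d=4$.

In Step 1 take $w_1=e^{-3x}\cos2x$ and $w_2=e^{-3x}\sin2x$, so that
\[
g_1=e^{-x}+w_1,\quad g_2=e^{-x}+w_2,\quad g_3=e^{-x}-w_1-w_2,\quad g_4=xe^{-x}.
\]
No scaling is needed, since $e^{2x}>1+2x\ge|\cos2x|+|\sin2x|$ for $x>0$. The coordinates of $ue^{-x}+v_1w_1+v_2w_2$ with respect to $g_1,g_2,g_3$ are
\begin{equation}\label{eq:coord}
\tfrac13\,(u+2v_1-v_2,\ \ u-v_1+2v_2,\ \ u-v_1-v_2).
\end{equation}
For instance, $g_3'=(-4g_1+8g_2-7g_3)/3$. So the matrix of $D$ in this basis has a negative off-diagonal entry, which does no harm.

In Step 2 we may take $\tau=4/5$. The map $g\mapsto e^{\tau}g(\cdot+\tau)$ rotates $(v_1,v_2)$ and multiplies its length by $e^{-8/5}<0.21$. The images of $h,g_1,g_2,g_3$ have $u\ge1$ and $(v_1^2+v_2^2)^{1/2}<0.3$, and the image of $g_4$ has $u=\tau$ and $v_1=v_2=0$. In each case \eqref{eq:coord} is positive. The images of $h$ and $g_4$ have coordinate $1$ on $g_4$.

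In Step 3 take $n=4$, so that $\lambda=5$. The operator $5E=5I+D$ acts by
\[
e^{-x}\mapsto4e^{-x},\quad xe^{-x}\mapsto(4x+1)e^{-x},\quad
w_1\mapsto2w_1-2w_2,\quad w_2\mapsto2w_1+2w_2 .
\]
This gives the following table.
\[
\begin{array}{c|rrrr|rrrr}
 &\multicolumn{4}{c|}{5^k(E^kg)(0)}&\multicolumn{4}{c}{\text{coordinates of }\frac{1875}{64}E^4g}\\[2pt]
g&k=0&k=1&k=2&k=3&\quad g_1&\quad g_2&\quad g_3&\quad g_4\\ \hline
h  &0&3&24&128&10&7&7&12\\
g_1&2&6&16&48 &2&5&5&0\\
g_2&1&6&24&80 &5&2&5&0\\
g_3&0&0&8 &64 &5&5&2&0\\
g_4&0&1&8 &48 &4&4&4&12
\end{array}
\]
All entries are nonnegative, so Step 4 yields a Markovian representation of order $20$.

Here $(\mu_1,\mu_2,\mu_3,\mu_4)=(16,15,8,13)/13$. On line $0$, for example, the probabilities of absorption after $1,2,3,4$ phases and of moving on to lines $1,2,3,4$ are, respectively,
\[
\frac{13}{14375}\,(0,\,75,\,120,\,128)\qquad\text{and}\qquad
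\frac{64}{3\cdot14375}\,(160,\,105,\,56,\,156).
\]
They add up to $(4199+10176)/14375=1$.

\section{Conclusion}

The sufficient direction of O'Cinneide's theorem follows from a choice of basis, the convergence of Euler's method and a normalization. No Markov chain with prescribed eigenvalues has to be built beforehand, and no deconvolution is needed at the origin. The representation has order $n(d+1)$. We have not tried to make this order small, and we do not obtain the special feedback Cox form of \cite{PCox}.

\begin{thebibliography}{10}

\bibitem{Altafini}
C.~Altafini. Minimal eventually positive realizations of externally positive systems. \emph{Automatica}, 68:140--147, 2016.

\bibitem{ADFB}
B.~D.~O. Anderson, M.~Deistler, L.~Farina and L.~Benvenuti. Nonnegative realization of a linear system with nonnegative impulse response. \emph{IEEE Trans. Circuits Syst. I}, 43:134--142, 1996.

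\bibitem{CM}
C.~Commault and S.~Mocanu. Phase-type distributions and representations: some results and open problems for system theory. \emph{Int. J. Control}, 76:566--580, 2003.

\bibitem{HT}
I.~Horv\'ath and M.~Telek. A constructive proof of the phase-type characterization theorem. \emph{Stochastic Models}, 31:316--350, 2015. arXiv:1502.00521.

\bibitem{Maier}
R.~S. Maier. The algebraic construction of phase-type distributions. \emph{Stochastic Models}, 7:573--602, 1991.

\bibitem{MC}
S.~Mocanu and C.~Commault. Sparse representations of phase-type distributions. \emph{Stochastic Models}, 15:759--778, 1999.

\bibitem{OC}
C.~A. O'Cinneide. Characterization of phase-type distributions. \emph{Stochastic Models}, 6:1--57, 1990.

\bibitem{PCox}
O.~Peralta. Characterization of phase-type distributions by feedback Cox representations. Preprint, arXiv:2612.42880.

\bibitem{PReward}
O.~Peralta. A Markov reward proof of the phase-type characterization theorem. Preprint, arXiv:2612.46869.

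\bibitem{Soittola}
M.~Soittola. Positive rational sequences. \emph{Theoret. Comput. Sci.}, 2:317--322, 1976.

\end{thebibliography}

\appendix

\section{Proofs of the two standard lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:min}}

Let $(\av,\A)$ be any representation, and let $\chi$ be the characteristic polynomial of $\A$. The Cayley--Hamilton theorem gives $\chi(D)f=0$, so $q$ divides $\chi$ by \eqref{eq:f}. It is therefore enough to find a representation of order $d$, for then every minimal one has $\chi=q$.

Since $q(0)\ne0$, the operator $D$ is invertible on $V$. The function $y_1=-D^{-1}f$ vanishes at infinity, so $y_1(0)=\int_0^\infty f(x)\,dx=1$. Extend it to a basis $y_1,\dots,y_d$ of $V$. By adding multiples of $y_1$ to the other elements, arrange that $y_i(0)=1$ for all $i$. The column $\yv$ of these functions satisfies $\yv'=\A\yv$ for a real $d\times d$ matrix $\A$. Hence $\yv(x)=e^{\A x}\1$ and $f(x)=-(1,0,\dots,0)\A e^{\A x}\1$. \qed

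\subsection{Proof of Lemma~\ref{lem:euler}}

Let $S=e^{D/\lambda}$ and $\theta=\tau\|D\|$, using the operator norm. The exponential series gives $\|E\|,\|S\|\le e^{\theta/n}$ and $\|E-S\|\le\frac12(\theta/n)^2e^{\theta/n}$. For $k\le n$ it follows that
\[
\|E^k-S^k\|=\Big\|\sum_{j=0}^{k-1}E^j(E-S)S^{k-1-j}\Big\|\le\frac{\theta^2e^{\theta}}{2n}.
\]
Finally, $S^kg=g(\cdot+k/\lambda)$. \qed

\section{Proof for the necessary direction}\label{app:nec}

We combine uniformization with the classical argument for Pringsheim's theorem in the case of a rational function.

Let $(\bv,\B)$ be a Markovian representation of $f$, and take $\lambda\ge\max_i|B_{ii}|$. Then $\B+\lambda\I\ge0$, and
\[
f(x)=e^{-\lambda x}\sum_{k\ge0}\gamma_k\frac{x^k}{k!},\qquad
\gamma_k=\bv(\B+\lambda\I)^k(-\B\1)\ge0 .
\]
Some $\gamma_k$ is positive, because $f$ is a density. This proves the positive density condition.

The Laplace transform $F$ of $e^{\lambda x}f(x)$ is a rational function whose poles are the points $z+\lambda$ with $z\in Z$. Let $\rho$ be their largest modulus. The expansion of $F$ at infinity is $F(s)=\sum_{k\ge0}\gamma_ks^{-k-1}$, and it converges for $|s|>\rho$. Its coefficients are nonnegative, so
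\[
|F(s)|\le F(|s|)\qquad(|s|>\rho).
\]
Let $s$ approach a pole of modulus $\rho$ from the region $|s|>\rho$. Then $F(|s|)\to\infty$, so $\rho$ is itself a pole. Every other pole lies in the disc $|s|\le\rho$ and hence has real part less than $\rho$. Thus $\rho-\lambda$ is the only exponent of maximal real part. By Lemma~\ref{lem:min}, the dominant eigenvalue condition holds. \qed

\end{document}
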